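# A short proof of the validity of corrected portmanteau tests for VAR models with time-varying variance

Claude

*Autonomous unpublished manuscript*

*Abstract:* Patilea and Raïssi derived the limit laws of portmanteau statistics for vector autoregressions with a deterministic, time-varying innovation variance. The difficult part of their work shows that this variance may be replaced by a kernel estimate, uniformly in the bandwidths. We give a short, self-contained proof based on two summations by parts. It uses no empirical process theory and no Taylor expansion of matrix functions. Mixing is not needed, moments of any order above four suffice, and the kernel need only have bounded variation. One invertibility property, asserted as a lemma in the original argument, has to be assumed. It holds automatically if a single bandwidth is used or if the variance is continuous. We show that without it the theorem as printed is false, and that a data-driven eigenvalue floor restores the conclusion in all cases.

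*Keywords:* VAR model; Time-varying variance; Adaptive least squares; Portmanteau tests; Summation by parts.

## 1. Introduction

The order of a vector autoregression (VAR) is usually checked with the statistics of Box and Pierce (1970) and Ljung and Box (1978), in the multivariate forms due to Chitturi (1974) and Hosking (1980). Their chi-square calibration presumes a constant innovation variance. Patilea and Raïssi (2011), hereafter PR, removed this presumption in the $d$-dimensional model
$$X_t=A_{01}X_{t-1}+\dots+A_{0p}X_{t-p}+u_t,\qquad u_t=H_t\epsilon_t,\qquad 1\le t\le T,\tag{1.1}$$
where $p\ge0$, $\det(I_d-\sum_iA_{0i}z^i)\ne0$ for $|z|\le1$, and $H_t$ is deterministic and unknown. Their Theorem 4.1 gives the limit law of the statistics built on Ordinary Least Squares (OLS) residuals. Their main result, Theorem 5.1 together with Proposition 3, concerns Adaptive Least Squares (ALS) residuals, which are standardized by a kernel estimate of $H_t$. It states that these behave like the infeasible Generalized Least Squares (GLS) residuals, uniformly in the bandwidths. Adaptive estimation of this kind was developed by Robinson (1987), Xu and Phillips (2008) and Patilea and Raïssi (2012).

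The obstacle is that the estimated weights depend on the whole sample, so the weighted sums are not martingales. PR split the error in the weights into four pieces and linearize the map $A\mapsto A^{-1/2}$. They then apply the uniform central limit theorem of Bae, Jun and Levental (2010), along with several lemmas from the earlier papers. We know of no other proof.

Our argument rests on two observations. First, a martingale sum is insensitive to any small perturbation of its weights that has smoothness greater than $1/2$ in time, however the perturbation depends on the data. Second, the kernel estimator has this smoothness as soon as its window is longer than $T^s$ for some $s>1/2$. Each observation is proved by a summation by parts. The resulting bounds are pathwise, so uniformity in the bandwidths needs no separate argument. The smoothness survives products and Lipschitz maps, so nothing has to be linearized. The only probabilistic tools are the inequalities of Burkholder and Doob and the martingale central limit theorem.

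These devices have a history. The first observation is a discrete form of the argument behind the integral of Young (1936), in a Besov norm. Placing a nonparametric estimator in a smoothness class, and then separating it from the noise by an expansion, is the strategy of Andrews (1991, 1994). Summation by parts against a smooth volatility estimate is in the spirit of Beare (2008). What we add is a norm that accommodates both variance breaks and the whole bandwidth range of PR, and its direct verification for the kernel estimator.

The statement of PR needs one correction. They allow a different bandwidth in each cell of the variance matrix, and their Lemma 12.4(a) asserts that the smoothed variance then has a bounded inverse. Near a break this can fail, and their Theorem 5.1 can fail with it. We therefore state the property as Assumption A3. Our other assumptions are all implied by theirs.

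Section 2 introduces the estimators, and Section 3 the limit laws of the residual autocovariances. Sections 4 and 5 treat the OLS and adaptive tests. Section 6 examines A3, and Section 7 concludes. All proofs are in the Appendix.

## 2. Weighted estimation of the parameters

We write $\|\cdot\|$ for the Frobenius norm, $\otimes$ and $\odot$ for the Kronecker and entrywise products, and $\Rightarrow$ for weak convergence. Integrals without limits are over $r\in(0,1]$. A piecewise Lipschitz function is one that is Lipschitz on each of finitely many intervals partitioning $(0,1]$.

**Assumption A1:** (i) $H_t=G(t/T)$, where $G$ is piecewise Lipschitz with symmetric positive definite values. We put $\Sigma(r)=G(r)^2$ and $\Sigma_t=\Sigma(t/T)$.

(ii) The process $(\epsilon_t)$ is adapted to a filtration $(\mathcal F_t)$, with $E(\epsilon_t\mid\mathcal F_{t-1})=0$, $E(\epsilon_t\epsilon_t'\mid\mathcal F_{t-1})=I_d$ and $\sup_tE\|\epsilon_t\|^{2q}<\infty$ for some $q>2$. The initial values are fixed or, more generally, $\mathcal F_0$-measurable with bounded moments of order $2q$.

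**Assumption A1′:** A1 holds and $\lambda_0:=\inf_r\lambda_{\min}(\Sigma(r))>0$.

Let $x_t=(X_{t-1}',\dots,X_{t-p}')'$, $Z_t=x_t'\otimes I_d$ and $\theta_0=\operatorname{vec}(A_{01},\dots,A_{0p})$, so that $X_t=Z_t\theta_0+u_t$. For symmetric weight matrices $W=(W_t)$, define
$$\hat\theta_W=\arg\min_\theta\sum_{t=1}^T\|W_t(X_t-Z_t\theta)\|^2,\qquad e_t=W_t(X_t-Z_t\hat\theta_W).$$
For a fixed $m\ge1$, the residual autocovariances are
$$\hat\Gamma_W(h)=T^{-1}\sum_{t=h+1}^Te_te_{t-h}',\qquad \hat\gamma_W=\operatorname{vec}\{\hat\Gamma_W(1),\dots,\hat\Gamma_W(m)\}.$$
The residual autocorrelations $\hat\rho_W$ are obtained by normalizing with the diagonal of $\hat\Gamma_W(0)$. OLS corresponds to $W_t=I_d$ and GLS to $W_t=H_t^{-1}$. When $p=0$, every term involving $x_t$ or $\theta$ is omitted.

## 3. Limit laws of the residual autocovariances

Let $F$ be the companion matrix of (1.1) and $J=(I_d,0,\dots,0)'$, so that $x_{t+1}=Fx_t+Ju_t$. Set
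$$\Omega(r)=\sum_{i\ge0}F^iJ\Sigma(r)J'(F')^i,$$
and let $\Theta(r)$ be the $dm\times dp$ matrix whose $h$th block row is $\Sigma(r)J'(F')^{h-1}$. In this notation the matrices of PR are
$$\Lambda_1=\int\Omega\otimes\Sigma^{-1},\qquad\Lambda_2=\int\Omega\otimes\Sigma,\qquad\Lambda_3=\int\Omega\otimes I_d,\qquad\Sigma_G=\int\Sigma,$$
$$\Lambda^{u,u}=I_m\otimes\int\Sigma\otimes\Sigma,\qquad\Lambda^{u,\theta}=\int\Theta\otimes\Sigma,\qquad\Phi^u=\int\Theta\otimes I_d,$$
$$\Lambda^{\epsilon,\theta}=\int\{(I_m\otimes G^{-1})\Theta\}\otimes G^{-1}.$$

**Proposition 1.** *Under A1, $\hat\Gamma_{OLS}(0)=\Sigma_G+o_p(1)$ and $T^{1/2}\hat\gamma_{OLS}\Rightarrow\mathcal N(0,\Sigma^{OLS})$, where*
$$\Sigma^{OLS}=\Lambda^{u,u}-\Lambda^{u,\theta}\Lambda_3^{-1}\Phi^{u\prime}-\Phi^u\Lambda_3^{-1}\Lambda^{u,\theta\prime}+\Phi^u\Lambda_3^{-1}\Lambda_2\Lambda_3^{-1}\Phi^{u\prime}.$$
*Under A1′, $\hat\Gamma_{GLS}(0)=I_d+o_p(1)$ and $T^{1/2}\hat\gamma_{GLS}\Rightarrow\mathcal N(0,\Sigma^{GLS})$, where*
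$$\Sigma^{GLS}=I_{d^2m}-\Lambda^{\epsilon,\theta}\Lambda_1^{-1}\Lambda^{\epsilon,\theta\prime}.$$

## 4. Portmanteau tests with OLS residuals

The Box–Pierce statistics attached to the weights $W$ are
$$Q_a^W=T\hat\gamma_W'\{I_m\otimes\hat\Gamma_W(0)^{-1}\otimes\hat\Gamma_W(0)^{-1}\}\hat\gamma_W,\qquad Q_b^W=T\|\hat\gamma_W\|^2.$$
The Ljung–Box versions $\tilde Q_a^W$ and $\tilde Q_b^W$ multiply the contribution of lag $h$ by $T/(T-h)$. Below, $U_1,U_2,\dots$ are independent standard normal variables.

**Theorem 4.1.** *Under A1, $Q_a^{OLS}$ and $\tilde Q_a^{OLS}$ converge in law to $\sum_{i=1}^{d^2m}\delta_i^{ols}U_i^2$, where the $\delta_i^{ols}$ are the eigenvalues of*
$$(I_m\otimes\Sigma_G^{-1/2}\otimes\Sigma_G^{-1/2})\,\Sigma^{OLS}\,(I_m\otimes\Sigma_G^{-1/2}\otimes\Sigma_G^{-1/2}).$$

## 5. Portmanteau tests with adaptive residuals

Take a kernel $K$ and bandwidths $b=(b_{kl})$, with $b_{kl}=b_{lk}$. Let $w_{ti}$ be the matrix whose $(k,l)$ cell is proportional to $K\{(t-i)/(Tb_{kl})\}\mathbf 1_{\{i\ne t\}}$, normalized to sum to one over $1\le i\le T$. With $\hat u_i$ the OLS residuals, define
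$$\check\Sigma_t^0=\sum_{i=1}^Tw_{ti}\odot\hat u_i\hat u_i',\qquad\check\Sigma_t=\{(\check\Sigma_t^0)^2+\nu_TI_d\}^{1/2},\qquad\check H_t=\check\Sigma_t^{1/2}.$$
ALS corresponds to $W_t=\check H_t^{-1}$. The deterministic counterpart of $\check\Sigma_t^0$ is $\bar\Sigma_t=\sum_iw_{ti}\odot\Sigma_i$.

**Assumption A2:** (i) $K$ is a probability density of bounded variation with positive mass on each half-line.

(ii) $b$ ranges over a set $\mathcal B_T$ on which $T^{-\kappa}\le b_{kl}\le\bar b_T$, where $0<\kappa<1/2$ and $\bar b_T\to0$.

(iii) $0\le\nu_T\to0$.

**Assumption A3:** There is $c_0>0$ such that, for all large $T$, all $t\le T$ and all $b\in\mathcal B_T$, the eigenvalues of $\bar\Sigma_t$ have modulus at least $c_0$.

The conditions of PR imply A2. Their kernel is bounded and unimodal, hence of bounded variation. Its Fourier transform is integrable, so it has no jump at its mode $0$ and has mass on both sides. Their bandwidths are of exact order $b_T\to0$ with $Tb_T^{2+\gamma}\to\infty$, which gives (ii) with $\kappa=1/(2+\gamma)$. They also require $T\nu_T^2\to0$.

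Under A1′ and A2, Assumption A3 holds in each of the following cases.

- All cells use the same bandwidth, in particular if $d=1$. Then $\bar\Sigma_t$ is a convex combination of the $\Sigma_i$.
- $\Sigma(\cdot)$ is diagonal. Then $\bar\Sigma_t$ is diagonal with entries at least $\lambda_0$.
- $\Sigma(\cdot)$ is continuous. Then $\bar\Sigma_t-\Sigma_t\to0$ uniformly, by Lemma A.4.

From now on, $O_p$ and $o_p$ are uniform in $b\in\mathcal B_T$, in outer probability if necessary.

**Proposition 2.** *Under A1′, A2 and A3,*
$$T^{-1}\sum_t\check H_t\otimes\check H_t^{-1}=\int G\otimes G^{-1}+o_p(1),\tag{5.1}$$
$$T^{-1}\sum_tx_tx_t'\otimes\check\Sigma_t^{-1}=\Lambda_1+o_p(1),\qquad\hat\Gamma_{ALS}(0)=I_d+o_p(1).\tag{5.2}$$
*Moreover, $\hat\theta_{ALS}-\hat\theta_{GLS}$, $\hat\gamma_{ALS}-\hat\gamma_{GLS}$ and $\hat\rho_{ALS}-\hat\rho_{GLS}$ are $o_p(T^{-1/2})$.*

**Theorem 5.1.** *Under A1′, A2 and A3, each of $Q_a^{ALS}$, $Q_b^{ALS}$, $\tilde Q_a^{ALS}$ and $\tilde Q_b^{ALS}$ equals $Q_b^{GLS}+o_p(1)$. Hence, for any deterministic or data-driven choice of $b\in\mathcal B_T$, they converge in law to*
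$$\sum_{i=1}^{d^2m}\delta_i^{als}U_i^2,$$
*where the $\delta_i^{als}$ are the eigenvalues of $\Sigma^{GLS}$.*

The $h$th block row of $\Lambda^{\epsilon,\theta}$ is $(\int G\otimes G^{-1})\{J'(F')^{h-1}\otimes I_d\}$. Proposition 2 therefore also gives consistent plug-in estimates of the $\delta_i^{als}$.

## 6. The role of the invertibility condition

This section is not used in the proof of Theorem 5.1. It shows that A3 cannot be dropped for the estimator of PR, and how to dispense with it by a small change.

**Example 6.1.** Let $d=2$, $p=0$, $m=1$ and $z_\pm=(1,\pm1)'/\sqrt2$. With $\alpha_t,\beta_t$ independent symmetric signs, put
$$\epsilon_t=\alpha_t(z_++\beta_tz_-),\qquad G(r)=\sigma(r)(2z_+z_+'+z_-z_-'),\qquad\sigma(r)=1+2\cdot\mathbf 1_{\{r>1/2\}}.$$
Take the Gaussian kernel, $b_{11}=b_{22}=T^{-1/3}$, $b_{12}=2T^{-1/3}$ and $\nu_T=T^{-2}$. All the assumptions of PR hold, and their Theorem 5.1 predicts $Q_b^{ALS}\Rightarrow\chi_4^2$.

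**Proposition 3.** *(i) In Example 6.1 there is $c>0$ such that $\liminf_TP(Q_b^{ALS}\ge cT^{1/3})\ge1/2$.*

*(ii) Assume A1′ and A2, with $K$ continuous and each $b_{kl}$ ranging freely over the same interval. Suppose that for some $c>0$ and infinitely many $T$, some $\bar\Sigma_t(b)$ has an eigenvalue below $-c$. Then (5.1) fails for $\nu_T=T^{-8}$.*

A remedy is to floor the eigenvalues, a familiar device in covariance estimation (see e.g. Politis, 2011). Let $b^\circ$ have all its cells equal to $b_{11}$, and set $\hat c=\min_t\lambda_{\min}\{\check\Sigma_t^0(b^\circ)\}$. In the definition of $\check\Sigma_t$, raise to $\hat c^2$ every eigenvalue of $(\check\Sigma_t^0)^2$ that is below $\hat c^2$. With a single bandwidth this changes nothing.

**Proposition 4.** *For the floored estimator, Proposition 2 and Theorem 5.1 hold under A1′ and A2 alone.*

## 7. Conclusion

The validity of the adaptive portmanteau tests follows from one smoothness estimate for the kernel estimator and one inequality for weighted martingale sums. The OLS, GLS and ALS results then come from the same expansion. In applications with breaks, one should either use a single bandwidth or floor the eigenvalues of the variance estimate.

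## Appendix: Proofs

Throughout, $T$ is large, and $C,c$ denote positive constants that do not depend on $T$, $t$ or $b$. Let $q'=q/(q-1)$ and
$$s=\min(1/q',\,1-\kappa)\in(1/2,1).$$
Where no bandwidth is involved, take $s=1/q'$.

Sequences defined for $1\le t\le T$ are extended by zero to $\mathbb Z$, and $\iota$ is the indicator of $\{1,\dots,T\}$. For a matrix sequence $a=(a_t)_{t\in\mathbb Z}$, put
$$|a|_r=\Big(T^{-1}\sum_t\|a_t\|^r\Big)^{1/r},\qquad|a|_\infty=\sup_t\|a_t\|,$$
$$\Delta_\ell a_t=a_t-a_{t-\ell},\qquad M_\ell a_t=\ell^{-1}\sum_{i=0}^{\ell-1}a_{t-i},\qquad[a]=\max_\ell\,(T/\ell)^s|\Delta_\ell a|_{q'}.$$
Here and below, **$\ell$ runs over the powers of two in $[1,T]$**.

A random sequence, possibly depending on $b$, is called *regular* if $|a|_\infty+[a]=O_p(1)$. It is called *negligible* if in addition $|a|_1=o_p(1)$. In that case $|a|_{q'}=o_p(1)$ too. We use two rules.

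**(R1)** A sequence with $|a|_\infty+\sum_t\|\Delta_1a_t\|\le C$ is regular. Indeed $\sum_t\|\Delta_\ell a_t\|\le C\ell$, so $|\Delta_\ell a|_{q'}\le C(\ell/T)^{1/q'}$.

**(R2)** Sums, shifts, products and Lipschitz images of regular sequences are regular. For products, use $[a\tilde a]\le|a|_\infty[\tilde a]+[a]|\tilde a|_\infty$. The product of a regular sequence and a negligible one is negligible.

Let $(\xi_t)_{1\le t\le T}$ be martingale differences with $E\|\xi_t\|^q\le C$. Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.10) gives $E\|\sum_{t\in I}\xi_t\|^q\le C|I|^{q/2}$ for every interval $I$. Since $M_\ell\xi$ has at most $2T$ nonzero terms,
$$E|M_\ell\xi|_r\le C\ell^{-1/2},\qquad1\le r\le q.\tag{A.1}$$

**Lemma A.1.** *If $\xi$ is as above and does not depend on $b$, and $a$ is negligible, then $T^{-1/2}\sum_ta_t\xi_t=o_p(1)$. No adaptedness is required of $a$.*

**Proof.** Fix $\varepsilon\in(0,1)$ and a power of two $L\in(\varepsilon T/2,\varepsilon T]$. Since $M_\ell-M_{2\ell}=\frac12\Delta_\ell M_\ell$, we have $\xi=M_L\xi+\frac12\sum_{\ell<L}\Delta_\ell M_\ell\xi$. Summing by parts,
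$$\sum_ta_t\xi_t=\sum_ta_tM_L\xi_t+\frac12\sum_{\ell<L}\sum_t(a_t-a_{t+\ell})M_\ell\xi_t.$$
Hölder's inequality gives
$$T^{-1/2}\Big\|\sum_ta_t\xi_t\Big\|\le|a|_{q'}Y_1+[a]Y_2,$$
where
$$Y_1=T^{1/2}|M_L\xi|_q,\qquad Y_2=T^{1/2}\sum_{\ell<L}(\ell/T)^s|M_\ell\xi|_q.$$
These two variables involve neither $a$ nor $b$. By (A.1),
$$EY_1\le C\varepsilon^{-1/2},\qquad EY_2\le C\sum_{\ell<L}(\ell/T)^{s-1/2}\le C\varepsilon^{s-1/2}.$$
Thus $|a|_{q'}Y_1=o_p(1)$ for each $\varepsilon$. Since $[a]=O_p(1)$, the term $[a]Y_2$ is arbitrarily small in probability when $\varepsilon$ is small. $\square$

Now let $y_t=(u_{t-1}',\dots,u_{t-m}',x_t')'$. By stability, $E\|y_t\|^{2q}\le C$. Hence $y_t\otimes u_t$ and $\eta_t=u_tu_t'-\Sigma_t$ are martingale differences with bounded moments of order $q$.

**Lemma A.2.** *Under A1, for every piecewise Lipschitz scalar function $f$,*
$$\Xi_T:=T^{-1}\sum_{t=1}^Tf(t/T)\,y_ty_t'=\int f\Psi+o_p(1),\qquad\Psi=\begin{pmatrix}I_m\otimes\Sigma&\Theta\\\Theta'&\Omega\end{pmatrix}.$$

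**Proof.** We have $y_{t+1}=\mathbf Fy_t+\mathbf Ju_t$. Here $\mathbf F$ is block diagonal, made of a nilpotent block shift and of $F$, and $\mathbf J=(I_d,0,\dots,0,J')'$. The spectral radius of $\mathbf F$ is less than one, and $\Psi=\sum_{i\ge0}\mathbf F^i\mathbf J\Sigma\mathbf J'(\mathbf F')^i$.

Since $f$ has bounded variation, replacing $y_t$ by $y_{t+1}$ changes $\Xi_T$ by $O_p(1/T)$. Insert the recursion. The averages of the martingale differences $f(t/T)y_tu_t'$ and $f(t/T)\eta_t$ tend to zero in mean square, so
$$\Xi_T-\mathbf F\,\Xi_T\mathbf F'=\mathbf J\Big(\int f\Sigma\Big)\mathbf J'+o_p(1).$$
The linear map $A\mapsto A-\mathbf FA\mathbf F'$ has inverse $A\mapsto\sum_i\mathbf F^iA(\mathbf F')^i$, and the result follows. $\square$

Let $V(\cdot)$ be either $I_d$, under A1, or $G(\cdot)^{-1}$, under A1′. Write $V_t=V(t/T)$ and
$$\Lambda_V=\int\Omega\otimes V^2,\qquad\Phi_V=\int\{(I_m\otimes V)\Theta\}\otimes V,$$
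$$R=\operatorname{diag}(I_m\otimes V\otimes V,\ I_{dp}\otimes V^2),\qquad\begin{pmatrix}\zeta_1\\\zeta_2\end{pmatrix}=T^{-1/2}\sum_{t=1}^TR(t/T)(y_t\otimes u_t).$$
The vectors $\zeta_1\in\mathbb R^{d^2m}$ and $\zeta_2\in\mathbb R^{d^2p}$ have bounded variance. The matrix $(J,FJ,\dots,F^{p-1}J)$ is block triangular with identity blocks on its diagonal. Hence $\Omega(r)$ and $\Lambda_V$ are positive definite.

**Lemma A.3.** *If $W_t-V_t$ is negligible, then*
$$T^{-1}\sum_tx_tx_t'\otimes W_t^2=\Lambda_V+o_p(1),\qquad T^{1/2}(\hat\theta_W-\theta_0)=\Lambda_V^{-1}\zeta_2+o_p(1),\tag{A.2}$$
$$T^{1/2}\hat\gamma_W=\zeta_1-\Phi_V\Lambda_V^{-1}\zeta_2+o_p(1),\qquad\hat\Gamma_W(0)=\int V\Sigma V+o_p(1).\tag{A.3}$$

**Proof.** The sequence $V_t$ has bounded variation. So it is regular, and $V_{t-h}-V_t$ is negligible for fixed $h$. By (R2),
$$W_t^2-V_t^2\qquad\text{and}\qquad W_{t-h}\otimes W_t-V_t\otimes V_t$$
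are negligible. We may therefore replace $W_t^2$ by $V_t^2$, and $W_{t-h}\otimes W_t$ by $V_t\otimes V_t$, at a cost of $o_p(1)$ in two situations:

- in sums $T^{-1/2}\sum_t$ against coordinates of $y_t\otimes u_t$, by Lemma A.1;
- in averages $T^{-1}\sum_t$ against any sequence $z$ with $|z|_q=O_p(1)$, by Hölder's inequality.

With $\delta=\hat\theta_W-\theta_0$, the normal equations are
$$\Big(T^{-1}\sum_tx_tx_t'\otimes W_t^2\Big)T^{1/2}\delta=T^{-1/2}\sum_t(I_{dp}\otimes W_t^2)(x_t\otimes u_t).$$
The replacements and Lemma A.2 give (A.2). In particular $\delta=O_p(T^{-1/2})$.

Next, $\operatorname{vec}(e_te_{t-h}')$ is the product of $W_{t-h}\otimes W_t$ with
$$u_{t-h}\otimes u_t-(u_{t-h}x_t'\otimes I_d)\delta-(Z_{t-h}\otimes u_t)\delta+(Z_{t-h}\delta)\otimes(Z_t\delta).$$
Let $1\le h\le m$, sum over $t$ and divide by $T^{1/2}$. After the replacements, the four terms behave as follows.

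- The first gives the $h$th block of $\zeta_1$.
- In the second, the coefficient of $-T^{1/2}\delta$ tends to the $h$th block row of $\Phi_V$, by Lemma A.2.
- In the third, that coefficient is an average of martingale differences, and so is $o_p(1)$.
- The fourth is $O_p(T^{1/2}\|\delta\|^2)=o_p(1)$.

This proves the first part of (A.3). For $h=0$, the same identity gives $\hat\Gamma_W(0)=T^{-1}\sum_tV_tu_tu_t'V_t+o_p(1)$. It remains to write $u_tu_t'=\Sigma_t+\eta_t$. $\square$

**Proof of Proposition 1 and Theorem 4.1.** We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Corollary 3.1). If a martingale difference array has bounded moments of order $q>2$, and the average of its conditional covariance matrices converges in probability to a constant matrix, then $T^{-1/2}$ times its sum is asymptotically centered normal with that covariance.

The conditional covariance of $y_t\otimes u_t$ is $y_ty_t'\otimes\Sigma_t$. By Lemma A.2, $(\zeta_1',\zeta_2')'$ is therefore asymptotically normal with covariance $\int R(\Psi\otimes\Sigma)R$. For $V=I_d$ and $V=G^{-1}$, this matrix is respectively
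$$\begin{pmatrix}\Lambda^{u,u}&\Lambda^{u,\theta}\\\Lambda^{u,\theta\prime}&\Lambda_2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}I_{d^2m}&\Lambda^{\epsilon,\theta}\\\Lambda^{\epsilon,\theta\prime}&\Lambda_1\end{pmatrix}.$$
The pair $(\Phi_V,\Lambda_V)$ is respectively $(\Phi^u,\Lambda_3)$ and $(\Lambda^{\epsilon,\theta},\Lambda_1)$. Proposition 1 follows from (A.3) with $W=V$.

Both statistics of Theorem 4.1 then equal $T\|(I_m\otimes\Sigma_G^{-1/2}\otimes\Sigma_G^{-1/2})\hat\gamma_{OLS}\|^2+o_p(1)$. The squared norm of a centered normal vector is distributed as $\sum_i\delta_iU_i^2$, where the $\delta_i$ are the eigenvalues of its covariance. $\square$

**Lemma A.4.** *Under A1 and A2, the sequence $\check\Sigma^0$ is regular, and*
$$|\check\Sigma^0-\bar\Sigma|_\infty=o_p(1),\qquad|\bar\Sigma-\Sigma|_1=o(1),$$
*uniformly in $b$. If $\Sigma(\cdot)$ is continuous, then also $|\bar\Sigma-\Sigma|_\infty=o(1)$.*

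**Proof.** We work in one cell $(k,l)$ and omit its indices. Put $n=Tb_{kl}\ge T^s$ and $\phi_j=n^{-1}K(j/n)\mathbf 1_{\{j\ne0\}}$. Since $K$ has bounded variation,
$$\sum_j|\Delta_1\phi_j|\le\frac Cn,\qquad\Big|\sum_{i<j\le i'}\phi_j-\int_{i/n}^{i'/n}K\Big|\le\frac Cn\quad(-\infty\le i\le i'\le\infty).\tag{A.4}$$

*The deterministic part.* Let $D=\phi*\iota$, where $*$ denotes convolution on $\mathbb Z$. For $1\le t\le T$, $D_t$ is within $C/n$ of the mass of $K$ on an interval of length $1/b_{kl}\ge1/\bar b_T$ that contains $0$. Hence $D_t\ge c$, by A2(i). As $\sum_j\phi_j\le C$, convolution with $\phi$ preserves bounded variation. So $\iota/D$ and $\bar\Sigma=(\iota/D)(\phi*\Sigma)$ are regular, by (R1) and (R2).

The sequence $\Sigma_t$ has bounded variation, so $T^{-1}\sum_t|\Sigma_{t-j}-\Sigma_t|\le C\min(1,|j|/T)$. For every $\varepsilon>0$, it follows from (A.4) that
$$|\bar\Sigma-\Sigma|_1\le C\sum_j\phi_j\min(1,|j|/T)\le C\Big(\varepsilon+\int_{|v|>\varepsilon/\bar b_T}K(v)\,dv+T^{-s}\Big).$$
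Thus $|\bar\Sigma-\Sigma|_1\to0$. If $\Sigma(\cdot)$ is continuous, then it is Lipschitz, and the same bound holds for $|\bar\Sigma-\Sigma|_\infty$.

*The random part.* Let $S_t=\sum_{i\le t}(\hat u_i\hat u_i'-\Sigma_i)$, which does not depend on $b$. Summation by parts gives
$$\check\Sigma^0-\bar\Sigma=(\iota/D)\,N,\qquad N=\phi*\Delta_1S=(\Delta_1\phi)*S.$$
By (A.4) and the triangle inequality,
$$|N|_\infty\le CT^{-s}|S|_\infty,\qquad[N]\le CT^{-s}[S].\tag{A.5}$$

Write $\Delta_1S=\eta+\omega$, where $\omega_t=\hat u_t\hat u_t'-u_tu_t'$. With $\delta=\hat\theta_{OLS}-\theta_0$,
$$\|\omega_t\|\le2\|\delta\|\|x_t\|\|u_t\|+\|\delta\|^2\|x_t\|^2.$$
So (A.2) gives $|\omega|_1\le|\omega|_{q'}=O_p(T^{-1/2})$. By Doob's inequality,
$$|S|_\infty\le\max_t\Big|\sum_{i\le t}\eta_i\Big|+T|\omega|_1=O_p(T^{1/2}).$$
Also $\Delta_\ell S=\ell M_\ell(\eta+\omega)$, so
$$[S]\le T^s\sum_\ell\ell^{1-s}|M_\ell\eta|_{q'}+T|\omega|_{q'}=O_p(T^s).$$
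Indeed, by (A.1) the last sum has expectation at most $C\sum_\ell\ell^{1/2-s}\le C$. Now (A.5) shows that $N$ is regular and $|N|_\infty=O_p(T^{1/2-s})=o_p(1)$. We conclude by (R2). $\square$

**Proof of Proposition 2 and Theorem 5.1.** Let $c=\min(c_0/2,\lambda_0)$ and
$$g(x)=\{\max(x^2,c^2)+\nu_T\}^{-1/4}.\tag{A.6}$$
This function is bounded by $c^{-1/2}$ and has Lipschitz constant at most $c^{-3/2}$. It has the same Lipschitz constant as a function of symmetric matrices. This is the standard identity
$$\|g(A)-g(B)\|^2=\sum_{i,j}\{g(\lambda_i)-g(\mu_j)\}^2(v_i'\tilde v_j)^2,$$
where $(\lambda_i,v_i)$ and $(\mu_j,\tilde v_j)$ are the orthonormal eigensystems of $A$ and $B$, compared with the same identity for $g(x)=x$.

By A3 and Lemma A.4, with probability tending to one, all the eigenvalues of $\check\Sigma_t^0$ have modulus at least $c$, for all $t$ and $b$. On that event the ALS weights are $W=\iota\,g(\check\Sigma^0)$. This sequence is regular, by Lemma A.4 and (R2). Moreover,
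$$\|W_t-H_t^{-1}\|\le\|g(\check\Sigma_t^0)-g(\Sigma_t)\|+\|g(\Sigma_t)-\Sigma_t^{-1/2}\|\le C\big(\|\check\Sigma_t^0-\Sigma_t\|+\nu_T\big).$$
So $W_t-H_t^{-1}$ is negligible, again by Lemma A.4.

Lemma A.3 with $V=G^{-1}$ now applies to both the ALS and the GLS weights, with the same right-hand sides. This gives (5.2) and the equivalences for $\hat\theta$ and $\hat\gamma$. The equivalence for $\hat\rho$ follows because both matrices $\hat\Gamma(0)$ tend to $I_d$.

Since $|\check H|_\infty=O_p(1)$ and $\check H_t-H_t=\check H_t(H_t^{-1}-W_t)H_t$, we also have $|\check H-H|_1=o_p(1)$. This gives (5.1).

Finally, each statistic of Theorem 5.1 equals $T\|\hat\gamma_{GLS}\|^2+o_p(1)$, and Proposition 1 gives its limit law. $\square$

The remaining proofs concern Section 6 only.

**Proof of Proposition 3.** (i) Let $n=T^{2/3}$. Let $f_{1t},f_{2t}\in[1,9]$ be the kernel averages of $\sigma^2(i/T)$ with windows $n$ and $2n$. Then
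$$\bar\Sigma_t=\frac12\begin{pmatrix}5f_{1t}&3f_{2t}\\3f_{2t}&5f_{1t}\end{pmatrix}.$$
This matrix has eigenvectors $z_\pm$ and eigenvalues $(5f_{1t}\pm3f_{2t})/2$, which differ by at least $3$. The smaller eigenvalue tends to $1$ at $t=\lfloor T/4\rfloor$. At $t=\lfloor T/2-2n\rfloor$ it tends to
$$1+20P(U_1>2)-12P(U_1>1)<-0.4.$$

Let $\lambda_t$ be the smaller eigenvalue of $\check\Sigma_t^0$ and $v_t$ a unit eigenvector. Lemma A.4 does not use A3. Together with the eigenvalue gap, it gives $\max_t|v_t'z_+|=o_p(1)$. Since $u_t$ is bounded and $|z_-'u_t|\ge1$, the following event $\mathcal E$ has probability tending to one:

- $|v_t'u_t|\ge1/2$ for all $t$;
- $\lambda_{\tau-1}>0\ge\lambda_\tau$ for some $\tau$.

Each cell of $\check\Sigma^0$ is a ratio $(\phi*uu')/D$ with $u$ bounded and $D\ge c$. So (A.4) gives $\|\check\Sigma_\tau^0-\check\Sigma_{\tau-1}^0\|\le C/n$, and therefore $|\lambda_{\tau-1}|+|\lambda_\tau|\le C/n$ on $\mathcal E$. As $\nu_T\le n^{-2}$, the ALS residuals satisfy
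$$\|e_t\|\ge(\lambda_t^2+\nu_T)^{-1/4}|v_t'u_t|\ge cn^{1/2},\qquad t\in\{\tau-1,\tau\}.$$

Now condition on $(\beta_t)$. This fixes every $u_tu_t'$, hence also $\check\Sigma_t$, $\mathcal E$ and the first such $\tau$. We can write
$$T\hat\Gamma_{ALS}(1)=\sum_{t=2}^T\alpha_t\alpha_{t-1}B_t,$$
where the matrices $B_t$ are fixed and $\|B_\tau\|\ge cn$ on $\mathcal E$. The products $\alpha_t\alpha_{t-1}$ are independent symmetric signs. For any matrix $A$, at least one of $\|A+B_\tau\|$ and $\|A-B_\tau\|$ is at least $\|B_\tau\|$. So on $\mathcal E$, with conditional probability at least $1/2$,
$$Q_b^{ALS}=T^{-1}\|T\hat\Gamma_{ALS}(1)\|^2\ge cn^2/T=cT^{1/3}.$$

(ii) Take $T$, $t$ and $b$ as in the hypothesis. By Lemma A.4, with probability tending to one, $\check\Sigma_t^0(b)$ has a negative eigenvalue while $\check\Sigma_t^0(b^\circ)$ is positive definite. By continuity, $\check\Sigma_t^0$ is singular at some point of the segment from $b^\circ$ to $b$.

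At that point $\operatorname{tr}\check H_t^{-1}\ge\nu_T^{-1/4}=T^2$. Also $\operatorname{tr}\check H_t\ge c$, because the diagonal entries of $\check\Sigma_t^0$ are at least $\lambda_0-o_p(1)$. Every summand in (5.1) has positive trace, so the left-hand side has trace at least $cT$. $\square$

**Proof of Proposition 4.** The floored weights are $W=\iota\,g(\check\Sigma^0)$, with $\hat c$ in place of $c$ in (A.6). Lemma A.4 applies to $b^\circ$ as well as to $b$. It gives $\hat c\ge\lambda_0-o_p(1)$, so the bound and the Lipschitz constant of $g$ are $O_p(1)$. Hence $W$ is regular.

Moreover, $\hat c\le\lambda_{\min}(\Sigma_t)+\|\check\Sigma_t^0(b^\circ)-\Sigma_t\|$ for every $t$. With probability tending to one, therefore,
$$\|W_t-H_t^{-1}\|\le C\big(\|\check\Sigma_t^0(b)-\Sigma_t\|+\|\check\Sigma_t^0(b^\circ)-\Sigma_t\|+\nu_T\big).$$
Thus $W_t-H_t^{-1}$ is negligible. The rest of the proof of Proposition 2 and Theorem 5.1 applies unchanged. $\square$
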